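# Noise-Induced Consensus under Long Memory: Critical Dimension and Merging Times for the Fractional-Order Hegselmann-Krause Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small random noise can unite the clusters of the Hegselmann-Krause model, whereas memory pulls every agent back toward its former opinions. This paper asks which effect prevails in the model of fractional order $\alpha\in(0,1)$ proposed by Jiang, Su, Ren and Yu. Opinions lie in $\mathbb R^d$, and the noise is i.i.d., bounded, symmetric and nondegenerate, with sufficiently small amplitude $\delta$. We prove that quasi-consensus occurs almost surely from every initial state if and only if $d(2\alpha-1)\le 2$. We then study the consensus time $T$ on the line as $\delta\to0$, for almost every initial state that fragments without noise. For $\alpha>1/2$, $T$ has order $\delta^{-2/(2\alpha-1)}$ in probability. For $\alpha\le1/2$, the clusters merge according to an explicit deterministic hierarchical clustering rule, provided that the rule meets no ties. In that case $\log T$ is asymptotic in probability to an explicit multiple of $\delta^{-1}$ when $\alpha=1/2$, and of $\delta^{-1/\alpha}$ when $\alpha<1/2$.

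**Keywords:** Memory, Noise, Fractional-Order, Hegselmann-Krause Model, Quasi-Consensus

## 1 Introduction

Bounded confidence models describe agents who listen only to opinions close to their own [1]. In the Hegselmann-Krause (HK) model [2], each agent moves to the mean opinion of its neighbors, and the population typically breaks into clusters that no longer communicate.

This fragmentation is sensitive to noise. Su, Chen and Hong [3] proved that small noise leads to quasi-consensus on a bounded interval, and the whole line was treated in [4]. Without memory, a noisy cluster performs a random walk. Accordingly, in unbounded space quasi-consensus is a phenomenon of dimensions one and two, as anticipated in [5] and analyzed by Su, Jiang, Yu and Chen [6].

Another line of work gives the agents memory, through fractional differences [7] or fading kernels [8]. Jiang, Su, Ren and Yu [9] recently proposed a normalized fractional-order HK model. Each agent replaces its own contribution to the local mean by a power-law weighted average of its past opinions, and a smaller order $\alpha$ means a stronger memory. Their model is deterministic. To our knowledge, it has not been asked whether its clusters survive noise. The random walk argument does not apply: a displaced cluster is drawn back by its past, and agents who have just met still remember being apart.

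This paper answers the question for bounded, symmetric, nondegenerate i.i.d. noise of small amplitude $\delta$. In $\mathbb R^d$ we prove that:

- the neighbor graph changes a bounded number of times, for every realization of the noise (finite activity);
- quasi-consensus is almost sure from every initial state exactly when $d(2\alpha-1)\le2$ (critical dimension).

Thus memory extends noise-induced consensus to higher dimensions, and to all dimensions when $\alpha\le1/2$. It also makes consensus slow. On the line, for almost every initial state that fragments without noise, the following hold in probability as $\delta\to0$:

- for $\alpha>1/2$, the consensus time has order $\delta^{-2/(2\alpha-1)}$;
- for $\alpha\le1/2$, under a no-ties condition that is automatic for two clusters, the time is exponential in a power of $1/\delta$, and we find the constant in the exponent;
- in the latter regime, the order of the mergers and the position of the consensus are deterministic.

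The threshold $1/2$ is familiar from the stationarity of fractionally integrated time series [10]. The main task here is to carry linear estimates of that kind through the state-dependent switching of the network.

Section 2 sets up the model. Section 3 states and proves the results. Section 4 works out an example, and Section 5 concludes.

## 2 Model

### 2.1 Noisy Hegselmann-Krause model

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, let $x_i(k)\in\mathbb R^d$, and let $\epsilon>0$. With $|\cdot|$ denoting Euclidean norm or cardinality, put
$$I_i(k)=\{j\in\mathcal V:|x_i(k)-x_j(k)|\le\epsilon\},\qquad D_i(k)=|I_i(k)|.$$
Write $G(k)$ for the neighbor graph, $L(k)$ for its Laplacian, and $D(k)=\operatorname{diag}(D_i(k))$. The memoryless model of [4, 6] is
$$x_i(k+1)=\frac1{D_i(k)}\sum_{j\in I_i(k)}x_j(k)+\delta\xi_i(k).$$

Except in Section 3.1, we assume that **the $\xi_i(k)$ are i.i.d. copies of a symmetric random vector $\xi$ with $|\xi|\le1$ and positive definite covariance $\Sigma$.** Let $\mathcal F_k$ be generated by the noise at times $t<k$.

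### 2.2 Fractional-order memory operator

For $\alpha\in(0,1)$, define
$$b_j=\Big|\binom{\alpha}{j+1}\Big|\quad(j\ge0),\qquad q_k=\sum_{j\ge k}b_j,\qquad \bar b_k=\sum_{j=1}^kb_j .$$
The ratio $b_{j+1}/b_j=(j+1-\alpha)/(j+2)$ is increasing and less than $1$. The binomial series gives
$$b_0=\alpha,\qquad q_0=1,\qquad \bar b_k<1-\alpha,\qquad \sum_kq_kz^k=(1-z)^{\alpha-1},\qquad q_k=O(k^{-\alpha}).$$

For a sequence $y$, let $\Delta y(k)=y(k+1)-y(k)$ and
$$My(k)=\sum_{s<k}b_{k-s}\big(y(k)-y(s)\big)=\sum_{j<k}\beta(k,j)\Delta y(j),\tag{2.1}$$
where $\beta(k,j)=\sum_{s\le j}b_{k-s}=q_{k-j}-q_{k+1}$. Time indices start at $0$. The operator $M$ is a discrete relative of the censored fractional derivative of [11].

### 2.3 Memory-based noisy model

Adding noise to the model of [9] gives
$$x_i(k+1)=\frac1{D_i(k)}\Big[\sum_{j\in I_i(k)\setminus\{i\}}x_j(k)+\sum_{s<k}b_{k-s}x_i(s)+(1-\bar b_k)x_i(k)\Big]+\delta\xi_i(k).\tag{2.2}$$
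As in [4], opinions are not truncated to a bounded set. Equivalently,
$$D\Delta x+Mx+Lx=\delta D\xi.\tag{2.3}$$

A *cluster* is a connected component of $G(k)$ that is a complete graph. Let $y_S$ denote the mean opinion of a set $S$. If $S$ is a cluster at time $k$, and $e=x_i-x_j$ with $i,j\in S$, then
$$|S|\,\Delta y_S(k)+My_S(k)=\delta\sum_{i\in S}\xi_i(k),\tag{2.4}$$
$$e(k+1)=-\frac{Me(k)}{|S|}+\delta\big(\xi_i(k)-\xi_j(k)\big).\tag{2.5}$$

**Definition 2.1.** The *consensus time* $T$ is the first time from which $G(k)$ is complete forever. The system reaches *quasi-consensus* if $T<\infty$.

A time $k$ is *quiet* if every edge of $G(k)$ has length at most $\epsilon/4$, every $|\Delta x_i(k)|$ is at most $\epsilon/4$, and $G(k+1)=G(k)$. Otherwise it is *active*.

At a quiet time the neighbor relation is transitive, so all components are clusters.

## 3 Dynamical properties of the model

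We first show that small noise cannot keep the network switching. The long-time behavior then reduces to recurrence and extremes of finitely many linear processes. From Section 3.2 on, $c$ and $C$ denote positive constants independent of time and of $\delta$. In Sections 3.3 and 3.4 they may depend on $x(0)$.

### 3.1 Finite Activity

**Theorem 3.1 (Finite Activity).** *There are $N=N(n,\alpha)$ and $\delta_0=\delta_0(n,\alpha)>0$ with the following property. If $0\le\delta\le\delta_0\epsilon$, then for every dimension, every initial state and every sequence with $|\xi_i(k)|\le1$, at most $N$ times are active. Consequently $G(k)$ is eventually a fixed union of clusters, and $\limsup_k|x_i(k)-x_j(k)|\le2\delta/\alpha$ within each of them.*

The proof needs a maximum principle for the memory term. It uses log-convexity in the manner of Kaluza [12].

**Lemma 3.2.** *Let $y$ be a vector sequence, let $m(k)\ge1$, and put $f(k)=m(k)\Delta y(k)+My(k)$. Then for $0\le\tau\le k$,*
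$$Q_\tau(k):=\sum_{j<\tau}\beta(k,j)\Delta y(j)\in\operatorname{conv}\{0,f(0),\dots,f(\tau-1)\}.$$
*In particular, this holds for $My(k)=Q_k(k)$.*

*Proof.* We have $Q_0(k)=0$ and $Q_1(1)=b_1f(0)/m(0)$. Assume the claim for some $k\ge1$, and set
$$\theta_j=\frac{\sum_{s\le j}b_{k+1-s}}{\sum_{s\le j}b_{k-s}},\qquad 0\le j\le k.$$
Since $b_{k+1-s}/b_{k-s}$ decreases in $s$, we have $1>\theta_0\ge\dots\ge\theta_k\ge\bar b_{k+1}$. For $1\le\tau\le k$, summation by parts gives
$$Q_\tau(k+1)=\theta_{\tau-1}Q_\tau(k)+\sum_{j=1}^{\tau-1}(\theta_{j-1}-\theta_j)Q_j(k).$$
The coefficients are nonnegative with sum $\theta_0<1$. Finally,
$$Q_{k+1}(k+1)=Q_k(k+1)+\frac{\bar b_{k+1}}{m(k)}\big(f(k)-Q_k(k)\big).$$
This transfers a weight of at most $\theta_{k-1}$ from $Q_k(k)$ to $f(k)$, so the coefficients remain nonnegative with the same sum. □

**Proof of Theorem 3.1:** Scale so that $\epsilon=1$. Let $N$ be an integer to be chosen, and suppose that there is an $(N+1)$st active time $k^*$. We consider times $k\le k^*$. Let $\tau(k)$ be one plus the last active time strictly before $k$, or $0$ if there is none. The level sets of $\tau$ divide $[0,k^*]$ into $N+1$ stretches, and $G$ is constant on each.

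*Step 1: removing the noise.* Define $w(0)=0$ and
$$D(k)\Delta w(k)+Mw(k)=f(k):=\delta D(k)\xi(k)-L(k)\big(w(k)-w(\tau(k))\big).$$
We claim that there is $C_N=C_N(n,\alpha)$ such that, for all agents $i$, all edges $ij$ of $G(k)$ and $k'\in\{k,k+1\}$,
$$|\Delta w_i(k)|\le C_N\delta,\qquad \big|(w_i-w_j)(k')-(w_i-w_j)(\tau(k))\big|\le C_N\delta.\tag{3.1}$$

Consider a stretch starting at $\tau$, and suppose that $|f_i(t)|\le\phi$ for all $i$ and all $t<\tau$. Clearly $|f_i(\tau)|\le n\delta$. If the stretch contains more than one time, its graph is a union of clusters. For $i\ne j$ in one cluster, let $e(k)=(w_i-w_j)(k)-(w_i-w_j)(\tau)$ for $k\ge\tau$, and $e(k)=0$ earlier. By Lemma 3.2, $M(w_i-w_j)(k)$ differs from $Me(k)$ by at most $2\phi$. As in (2.5), we obtain on the stretch
$$|e(k+1)|\le(1-\alpha)\max_{s\le k}|e(s)|+\phi+2\delta.$$
Hence $|e|\le(\phi+2\delta)/\alpha$ and $|f_i|\le n\delta+n(\phi+2\delta)/\alpha$ there. Lemma 3.2 also gives $|\Delta w_i(k)|\le2\max_{t\le k}|f_i(t)|$. Induction over the stretches proves (3.1).

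*Step 2: an energy inequality.* Put $u=x-w$ and $\tilde x(k)=u(k)+w(\tau(k))$. By (2.3),
$$D\Delta u+Mu+L\tilde x=0.\tag{3.2}$$
For a graph $G$, let $V_G(x)$ be $\sum_{ij\in G}|x_i-x_j|^2$ plus the number of non-adjacent pairs. The graph $G(k)$ minimizes $V_G(x(k))$. We combine this HK energy [13] with a history term of Dafermos type [14]. With $\|\cdot\|$ the Euclidean norm on $(\mathbb R^d)^n$, set
$$E(k)=V_{G(k)}(\tilde x(k))+\sum_{j=1}^kb_j\|u(k)-u(k-j)\|^2,$$
$$\mathcal D(k)=\|u(k)-u(k-1)\|^2+\sum_{j=2}^k(b_{j-1}-b_j)\|u(k)-u(k-j)\|^2,\qquad\mathcal D(0)=0.$$

Let $E'(k+1)$ be $E(k+1)$ with its first term replaced by $V_{G(k)}(\tilde x(k)+\Delta u(k))$. Expanding the squares and using (3.2) gives
$$E'(k+1)=E(k)-\mathcal D(k+1)-\big\langle\Delta u,\,(2D-L-1-\bar b_k-b_1)\Delta u\big\rangle .$$
The matrix $2D-L-2$ is the signless Laplacian, which is positive semidefinite, and $\bar b_k+b_1\le1$. Thus $E'(k+1)\le E(k)-\mathcal D(k+1)$.

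If $k$ is quiet, then $E(k+1)=E'(k+1)$. If $k$ is active, then
$$\tilde x(k+1)=x(k+1)=\tilde x(k)+\Delta u(k)+w(k+1)-w(\tau(k)).$$
The minimality of $G(k+1)$ and (3.1) then give
$$E(k+1)\le E'(k+1)+2nC_N\delta\sqrt{E(k)}+(nC_N\delta)^2.$$
This error occurs $N+1$ times, and $E(0)\le n^2/2$. So for $\delta$ small in terms of $N,n,\alpha$,
$$\max_{k\le k^*+1}E(k)\le n^2,\qquad\sum_{k\le k^*+1}\mathcal D(k)\le n^2.\tag{3.3}$$

*Step 3: active times dissipate energy.* For an integer $h\ge1$, split $Mu(k)$ at lag $h$. The Cauchy-Schwarz inequality gives $\|Mu(k)\|\le C'_h\mathcal D(k)^{1/2}+nq_{h+1}^{1/2}$, with $C_h'$ depending only on $h$ and $\alpha$. By (3.1) and (3.2),
$$\|L(k)x(k)\|\le n\mathcal D(k+1)^{1/2}+C'_h\mathcal D(k)^{1/2}+nq_{h+1}^{1/2}+n^{3/2}C_N\delta.$$
Each component has diameter at most $n$. So the sum of the squared edge lengths is $\langle x,Lx\rangle\le n^{3/2}\|Lx\|$.

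We can therefore choose $h$ and then $\eta>0$, depending only on $n$ and $\alpha$, so that the following holds for small $\delta$. If $\mathcal D(k),\mathcal D(k+1)\le\eta$, then all edges and all steps at time $k$ have length at most $1/4$. If also $k<k^*$ and $\mathcal D(k+2)\le\eta$, a pair adjacent at one of the times $k,k+1$ is within distance $3/4$ at the other. Then $k$ is quiet.

Applying this to the first $N$ active times and using (3.3) yields $N\eta\le3n^2$. Choosing first $N>3n^2/\eta$ and then $\delta_0$ gives a contradiction.

Finally, within a final cluster $e=x_i-x_j$ is bounded, and (2.5) gives $\limsup|e|\le(1-\alpha)\limsup|e|+2\delta$. □

**Remark 3.3.** We do not use the order preservation asserted in [9, Theorem 3.1], which can fail. For $\delta=0$, $\epsilon=1/2$ and $x(0)=(0,0.45,0.55)$, one finds $x(1)=(0.225,1/3,1/2)$ and $x_3(2)-x_2(2)=-b_1/45<0$. The noise-free convergence needed below is therefore derived independently.

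### 3.2 Consensus Criterion

Theorem 3.1 leaves open whether the final graph can have more than one cluster.

**Theorem 3.4 (Critical Dimension).** *Let $0<\delta\le\delta_0\epsilon$.*

- *If $d(2\alpha-1)\le2$, then $T<\infty$ almost surely, for every initial state.*
- *If $d(2\alpha-1)>2$, then the probability that any two agents ever become neighbors tends to $0$ as $\min_{i\ne j}|x_i(0)-x_j(0)|\to\infty$.*

To prove this, we study the response of a cluster to one impulse. For $1\le m\le n$, let $R_m(\cdot,t)$ solve $m\Delta y(k)+My(k)=\mathbf 1_{k=t}$ with $y(0)=0$. Every solution of $m\Delta y+My=f$ satisfies
$$y(k)=y(0)+\sum_{t<k}R_m(k,t)f(t).\tag{3.4}$$
If $f(k)=0$, then $y(k+1)$ is a convex combination of earlier values. In particular, $0\le R_m\le1$.

**Lemma 3.5.** *Write $R=R_m$. There is a positive nonincreasing sequence $r_j\sim j^{\alpha-1}/\Gamma(\alpha)$ such that, for $k>t$ and $j=k-1-t$:*

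(a) *$R(k,t)$ is nonincreasing in $k$, with a limit $\rho_t$, and $\sum_tR(k,t)$ is nondecreasing in $k$;*

(b) *$r_j\le R(k,t)\le C\min(k-t,t+1)^{\alpha-1}$, and $R(k,t)/r_j\to1$ as $j/(t+1)\to0$;*

(c) *$R(k,t)-\rho_t\le C(t+1)^\alpha/(k-t)$;*

(d) *$\limsup_{k\to\infty}\sum_{t=h}^{k-h-2}|R(k,t+1)-R(k,t)|\le Ch^{\alpha-1}$ for all $h\ge1$.*

*Proof.* (a) For $f=\mathbf 1_{k=t}$ and for $f\equiv1$, Lemma 3.2 gives $0\le My\le1$. Now use $m\Delta y=f-My$.

(b) Define $\sum_jr_jz^j=[(m-1)(1-z)+(1-z)^\alpha]^{-1}$. When $y(0)=0$, (2.1) turns the equation into
$$m\Delta y(k)+\sum_{j<k}q_{k-j}\Delta y(j)=f(k)+q_{k+1}y(k).$$
Taking generating functions, we find that $R^t_j=R(t+1+j,t)$ satisfies
$$R_j^t=r_j+\sum_{i<j}r_{j-1-i}\,q_{t+i+2}\,R_i^t.\tag{3.5}$$
Thus $R_j^t\to r_j$ as $t\to\infty$. By (a), $r_j$ is nonnegative and nonincreasing. The Tauberian theorem for power series with monotone coefficients [15, XIII.5] gives its asymptotics, and hence its positivity. By (3.5), $R_j^t\ge r_j$.

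If $R_i^t\le2r_i$ for all $i<j$, then (3.5) gives
$$R_j^t\le\big(1+C(j/(t+1))^\alpha\big)r_j.$$
By induction this holds for $j\le\kappa(t+1)$, where $\kappa>0$ is a small constant. For larger $j$, monotonicity gives $R_j^t\le C(t+1)^{\alpha-1}$.

(c) Let $y=R(\cdot,t)$ and $l>k$. The inequality $My(l)\ge0$ reads
$$\sum_{t<s<l}b_{l-s}\big(y(s)-y(l)\big)\le y(l)\sum_{s\le t}b_{l-s}.$$
By monotonicity of $b$ and $y$, this implies $(k-t)(y(k)-y(l))\le(t+1)y(l)$. Let $l\to\infty$ and use (b).

(d) Since $q$ decreases, induction in (3.5) gives $R_j^{t+1}\le R_j^t$. Hence, for $t\le k-2$,
$$\big(R(k,t+1)-R(k,t)\big)^+\le R(k-1,t)-R(k,t).$$
By (a), the right sides sum to at most $R(k,k-1)=r_0$. The sum of the last $h$ of them tends to $r_0-r_h$. So the positive variation in (d) is at most $r_h+o(1)$. The total variation is at most twice this plus $R(k,h)$. □

Define
$$Z_S^{(s)}(k)=\sum_{s\le t<k}R_{|S|}(k,t)\sum_{i\in S}\xi_i(t),\qquad Z_S=Z_S^{(0)},\qquad v(k)=\sum_{j=1}^kj^{2\alpha-2}.$$
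The series $\sum_kv(k)^{-d/2}$ diverges exactly when $d(2\alpha-1)\le2$.

**Lemma 3.6.** *Let $A,B\subset\mathcal V$ be disjoint and nonempty. Put $Y^{(s)}=Z_A^{(s)}-Z_B^{(s)}$ and $Y=Y^{(0)}$.*

(a) *For $\eta>0$ and $k>s$, $\sup_zP(|Y^{(s)}(k)-z|\le\eta)\le C_\eta v(k-s)^{-d/2}$.*

(b) *If $d(2\alpha-1)\le2$, then almost surely $Y$ visits every open ball infinitely often.*

*Proof.* (a) By Lemma 3.5(b), the sum $V$ of the squared coefficients of $Y^{(s)}(k)$ is comparable to $v(k-s)$, uniformly in $s$. The characteristic function of $\xi$ has modulus at most $e^{-c|u|^2}$ on some ball $|u|\le u_0$. So the characteristic function $\varphi$ of $Y^{(s)}(k)$ satisfies $|\varphi(u)|\le e^{-cV|u|^2}$ there. Esseen's inequality [16] bounds the probability by $C_\eta\int_{|u|\le u_0}|\varphi|$, which proves (a).

(b) It suffices to treat one ball, with center $z$.

*Case $\alpha\ge1/2$.* We first obtain a local lower bound by Fourier smoothing, as in [17]. Take a nonzero real Schwartz function $g$ with $|g|\le1$ and compactly supported Fourier transform. For large $a$, the function $\chi(x)=(1-|x|^2/\eta^2)g(ax)^2$ has positive integral, lies below $\mathbf 1_{|x|\le\eta}$, and has compactly supported Fourier transform.

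By Lemma 3.5(b), only boundedly many coefficients exceed any fixed positive number. Hence $|\varphi(u)|\le e^{-c(V-C)|u|^2}$ on the support of $\hat\chi$. Also $V\to\infty$, so $\varphi(u/\sqrt V)\to e^{-\langle u,\Sigma u\rangle/2}$. Fourier inversion and dominated convergence give
$$V^{d/2}\,E\chi\big(Y^{(s)}(k)-z\big)\to(2\pi)^{-d/2}(\det\Sigma)^{-1/2}\int\chi .$$
Thus $E_k=\{|Y^{(s)}(k)-z|\le\eta\}$ satisfies $P(E_k)\ge c_\eta v(k)^{-d/2}$ for large $k$, where $c_\eta$ is independent of $s$ and $z$.

By (a), $P(E_k\cap E_l)\le C_\eta P(E_k)v(l-k)^{-d/2}$ for $l>k$. Since $\sum P(E_k)=\infty$, the Kochen-Stone lemma [18] gives
$$P(E_k\text{ infinitely often})\ge\limsup_{K\to\infty}\frac{\big(\sum_{k\le K}P(E_k)\big)^2}{\sum_{k,l\le K}P(E_k\cap E_l)}\ge\frac{c_\eta}{2C_\eta}.$$
By Lemma 3.5(a), $Y-Y^{(s)}$ converges to an $\mathcal F_s$-measurable limit. So, given $\mathcal F_s$, the probability that $|Y(k)-z|\le2\eta$ infinitely often is at least $c_\eta/(2C_\eta)$, for every $s$. By Lévy's zero-one law this event is almost sure.

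*Case $\alpha<1/2$.* Fix $i\in A$, $\eta>0$ and $\Theta>0$. For $k\ge2h$, write
$$Y(k)-z=W_k+\sum_{j<h}a_j\,\xi_i(k-1-j),\qquad a_j=R_{|A|}(k,k-1-j).$$
Here $a_j\asymp(j+1)^{\alpha-1}$ and $E|W_k|^2\le C_z$, uniformly in $h$ and $k$.

By symmetry and nondegeneracy, $P(\langle\xi,s\rangle\le-c|s|)\ge c$ for all $s\in\mathbb R^d$. Starting from $s_0=W_k$, add the terms in the order $j=0,1,\dots$, and call the partial sums $s_j$. With conditional probability at least $c^h$,
$$|s_{j+1}|^2\le|s_j|^2-2ca_j|s_j|+a_j^2\qquad\text{for all }j<h.$$
Choose $j_0$ so that $\sum_{j\ge j_0}a_j^2\le\eta^2/2$. Then choose $h$ so that $c\eta\sum_{j_0\le j<h}a_j>\Theta^2+\sum_ja_j^2$. Both choices can be made uniformly in $k$. If $|s_0|\le\Theta$, the inequalities force $|s_j|\le\eta/2$ for some $j\ge j_0$, and then $|s_h|\le\eta$.

Along multiples of $h$, the event $|W_k|\le\Theta$ occurs infinitely often with probability at least $1-C_z/\Theta^2$. Condition on the noise of all other agents and apply the conditional Borel-Cantelli lemma. It follows that $|Y(k)-z|\le\eta$ infinitely often with at least this probability. Let $\Theta\to\infty$. □

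**Proof of Theorem 3.4:** Let $d(2\alpha-1)\le2$, and suppose that the final graph has two distinct clusters $A,B$. By (2.4), $y_A-\delta Z_A$ has the form (3.4) with finitely supported $f$. It therefore converges, and so does $y_B-\delta Z_B$. By Lemma 3.6(b), outside a null set $|y_A-y_B|<\epsilon/2$ at arbitrarily late quiet times. At such a time $A$ and $B$ are adjacent, a contradiction.

Now let $d(2\alpha-1)>2$. Until the first edge appears, $x_i=x_i(0)+\delta Z_{\{i\}}$. So the probability that an edge ever appears is at most
$$\sum_{i<j}\sum_kP\Big(\big|x_i(0)-x_j(0)+\delta(Z_{\{i\}}-Z_{\{j\}})(k)\big|\le\epsilon\Big).$$
Each term vanishes when the initial distances are large, and Lemma 3.6(a) provides a summable majorant. □

### 3.3 Consensus Time under Weak Memory

From now on $d=1$. Let $x^0$ be the noise-free trajectory starting from $x(0)$. By Theorem 3.1, all its times from some $T_0\ge2$ on are quiet. Let $\mathcal P_0$ be its final partition, with $p$ clusters. Differences within clusters tend to zero, and cluster means converge by (3.4) and Lemma 3.5(a). So the limits $x_i^*=\lim_kx_i^0(k)$ exist.

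Call $x(0)$ *regular* if
$$\inf_{k,i,j}\Big|\,|x_i^0(k)-x_j^0(k)|-\epsilon\,\Big|>0.$$
Lebesgue-almost every initial state is regular. Indeed, there are countably many graph histories, and for each of them $x^0(k)$ and $x^*$ are linear in $x(0)$. A non-regular state has a distance equal to $\epsilon$ at a finite time or in the limit, so it lies on one of countably many hyperplanes.

**Theorem 3.7 (Polynomial Consensus Time).** *Let $d=1$ and $\alpha>1/2$, and let $x(0)$ be regular with $p\ge2$. For every $\eta>0$ there is $C_\eta$ such that, for all sufficiently small $\delta>0$,*
$$P\big(C_\eta^{-1}\le\delta^{2/(2\alpha-1)}\,T\le C_\eta\big)\ge1-\eta.$$

The following lemma holds for all $\alpha$. Put $Z^*(k)=\max_{S,\,s\le k}|Z_S(s)|$ and $\hat x(k)=\max_{i,\,s\le k}|x_i(s)|$.

**Lemma 3.8.** *Let $\delta\le\delta_0\epsilon$.*

(a) *$\hat x(k)\le C(1+\delta Z^*(k))$.*

(b) *If $x(0)$ is regular and $\delta(1+Z^*(k))\le c$, then up to time $k$ the trajectories $x$ and $x^0$ have the same graphs and differ by at most $C\delta(1+Z^*(k))$.*

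(c) *If $G$ is complete on $[t,k]$ and $2\delta+q_{k-t}\hat x(t)\le\alpha\epsilon$, then $T\le t$.*

*Proof.* If $S$ is a cluster throughout $[\tau,k)$, then (2.4) and the convexity noted after (3.4) give
$$|y_S(k)-\delta Z_S^{(\tau)}(k)|\le\max_{s\le\tau}|y_S(s)|,\qquad|Z_S^{(\tau)}(k)|\le2Z^*(k).\tag{3.6}$$
For the second bound, apply convexity to $Z_S-Z_S^{(\tau)}$.

(a) By (3.6), each of the at most $N+1$ runs of quiet times increases $\hat x$ by at most $\epsilon+2\delta Z^*(k)$. By (2.2), each of the boundedly many remaining steps increases it by at most $\delta$.

(b) While the graphs agree, $x-x^0$ solves the linear equation (2.3) with zero initial value. Up to time $T_0$ it is bounded by $T_0\delta$. Afterwards, (2.5) bounds its differences within clusters by $(2T_0+2/\alpha)\delta$, and (3.6) bounds its cluster means by $T_0\delta+2\delta Z^*(k)$. By regularity and induction, the graphs continue to agree.

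(c) By (2.5), every distance at time $k+1$ is at most $(1-\alpha)\epsilon+q_{k-t}\hat x(t)+2\delta\le\epsilon$. Now iterate. □

**Proof of Theorem 3.7:** Put $H=\alpha-1/2$. We first show that
$$EZ^*(K)\le CK^H.\tag{3.7}$$
Let $l=k+h$. By Lemma 3.5(a,b), the differences $R(k,t)-R(l,t)$ with $t<k$ are nonnegative, and their sum is at most $\sum_{k\le t<l}R(l,t)\le Ch^\alpha$. Those with $h\le t\le k-h$ are each at most $Ch^{\alpha-1}$. All other $t<l$ contribute at most $Cv(h)$ to the sum of squares. Hence
$$\sum_t\big(R(l,t)-R(k,t)\big)^2\le Ch^{2H}.$$
So $Z_S$ has sub-Gaussian increments for the metric $C|k-l|^H$, and Dudley's entropy bound [19] gives (3.7).

The lower bound on $T$ follows from (3.7), Markov's inequality and Lemma 3.8(b).

For the upper bound, let $k_j=\Theta^j\lceil\delta^{-1/H}\rceil$ with an integer $\Theta\ge2$. For each pair $A,B$, the variables $F_j=Y^{(k_{j-1})}(k_j)$ are independent and symmetric. Their variances are comparable to $k_j^{2H}$ and their fourth moments are $O(k_j^{4H})$. The Paley-Zygmund inequality gives $P(\pm F_j\ge ck_j^H)\ge c$, with $c$ independent of $\Theta$.

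Divide $1\le j\le(2N+1)I$ into $2N+1$ groups of $I$ consecutive indices. For large $I$, with probability at least $1-\eta/3$, every group contains, for every pair $A,B$, an index with $F_j\ge ck_j^H$ and an index with $F_j\le-ck_j^H$.

By (3.7) and Lemma 3.8(a), $E\hat x(k_{j-1})\le C\Theta^{-H}\delta k_j^H$. So for large $\Theta$, with probability at least $1-\eta/3$, we have $2\hat x(k_{j-1})<c\delta k_j^H$ for all these $j$.

Work on both events. One of the $2N+1$ windows $[k_{gI},k_{(g+1)I}]$ contains only quiet times. If it had two clusters $A,B$, then by (3.6) the difference $y_A-y_B$ would take both signs in it. This is impossible, because the difference exceeds $\epsilon/2$ in modulus and changes by at most $\epsilon/2$ per step. So $G$ is complete on this window. As $\delta\to0$, its length diverges while $\hat x(k_{gI})$ stays bounded. Lemma 3.8(c) gives $T\le k_{(2N+1)I}$. □

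### 3.4 Hierarchical Merging under Strong Memory

Let $\alpha\le1/2$, $\Lambda(u)=\log Ee^{u\xi}$ and $\sigma^2=E\xi^2$. Define
$$\omega(K)=\begin{cases}(\log K)^\alpha,&\alpha<\frac12,\\ \log K,&\alpha=\frac12,\end{cases}\qquad
J=\begin{cases}\int_0^\infty\Lambda\big(u^{\alpha-1}/\Gamma(\alpha)\big)\,du,&\alpha<\frac12,\\ \sigma^2/(2\pi),&\alpha=\frac12,\end{cases}$$
and
$$\gamma=\alpha^{-\alpha}\Big(\frac J{1-\alpha}\Big)^{1-\alpha}.$$
The integral is finite because $0\le\Lambda(u)\le\min(|u|,u^2/2)$. For $\lambda>0$, let $K_\delta(\lambda)$ be the largest integer $K$ with $\gamma\delta\,\omega(K)\le\lambda$.

The clustering rule is as follows. Put
$$z_S=\frac1{|S|}\sum_{i\in S}x_i^*,\qquad\operatorname{cost}(A,B)=\frac{|z_A-z_B|-\epsilon}{(|A|+|B|)^{1-\alpha}}.\tag{3.8}$$
For $l=1,\dots,p-1$, form $\mathcal P_l$ from $\mathcal P_{l-1}$ by uniting the two blocks of least cost, and call this cost $\lambda_l$. There are *no ties* if this pair is unique at every step. Set $\lambda_0=0$ and $\lambda_p=\infty$.

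**Theorem 3.9 (Hierarchical Merging).** *Let $d=1$ and $\alpha\le1/2$. Let $x(0)$ be regular, with $p\ge2$ and no ties. Then $0<\lambda_1<\dots<\lambda_{p-1}$, and the following limits hold in probability as $\delta\to0$.*

- *If $\lambda_l<\lambda<\lambda_{l+1}$ and $i\in S\in\mathcal P_l$, then $x_i(K_\delta(\lambda))\to z_S$.*
- *$\gamma\delta\,\omega(T)\to\lambda_{p-1}$. Equivalently,*
$$\log T\sim\Big(\frac{\lambda_{p-1}}{\gamma\delta}\Big)^{1/\alpha}\quad\text{if }\alpha<\tfrac12,\qquad\log T\sim\sqrt{\frac\pi2}\,\frac{\lambda_{p-1}}{\sigma\delta}\quad\text{if }\alpha=\tfrac12.$$

The proof requires the exact size of the largest noise excursion.

**Lemma 3.10.** *Let $S$ be nonempty. Let $\theta_i(t)\in[-1,1]$ be $\mathcal F_t$-measurable weights, possibly depending on $K$, and put*
$$X(k)=\sum_{t<k}R_m(k,t)\sum_{i\in S}\theta_i(t)\xi_i(t),\qquad\gamma_S=\gamma|S|^{1-\alpha}.$$
*As $K\to\infty$:*

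(a) *$\max_{k\le K}|X(k)|\le(\gamma_S+o_P(1))\,\omega(K)$;*

(b) *if the weights with $t\ge K/4$ are deterministic signs, then $\max_{K/2\le k\le K}X(k)\ge(\gamma_S-o_P(1))\,\omega(K)$.*

*Proof.* Write $\ell=\log K$ and $\omega=\omega(K)$. For every real $\mu$,
$$\frac1\ell\sum_{j<K}\Lambda(\mu\ell r_j/\omega)\to J|\mu|^{1/(1-\alpha)}.\tag{3.9}$$
For $\alpha<1/2$ this is a Riemann sum in $j/\ell$, and the limit is unchanged if the sum stops at $\lceil\ell^2\rceil$. For $\alpha=1/2$ it follows from $\Lambda(u)\sim\sigma^2u^2/2$ and $r_j^2\sim1/(\pi j)$. Moreover, for $a>0$,
$$\sup_\mu\big(\mu a-|S|J|\mu|^{1/(1-\alpha)}\big)=(a/\gamma_S)^{1/\alpha}.\tag{3.10}$$

(a) Write $X=X'+X''$, with coefficients $\rho_t$ and $R(k,t)-\rho_t$ respectively. The process $X'$ is a martingale, so $E\max_{k\le K}|X'(k)|^2\le Cv(K)=o(\omega^2)$. Azuma's inequality and a union bound give $\max_{k\le\ell^2}|X''(k)|=O_P(\log\ell)=o_P(\omega)$.

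Fix $\eta>0$. By Lemma 3.5(b,c), each coefficient of $X''(k)$ is at most $(1+\eta)r_{k-1-t}$ or at most $C_\eta k^{\alpha-1}$. The function $\Lambda$ is even and convex. With $\nu=\mu\ell/\omega$, successive conditioning therefore gives
$$\log Ee^{\pm\nu X''(k)}\le|S|\sum_{j<K}\Lambda\big((1+\eta)\nu r_j\big)+C_\eta\nu^2k^{2\alpha-1}.$$
For $\ell^2<k\le K$, the last term is $o(\ell)$. If $a>\gamma_S$, then (3.9), (3.10) and Markov's inequality give $P(|X''(k)|>a\omega)\le K^{-1-c}$ for suitable $\mu$ and $\eta$. Summing over $k$ proves (a).

(b) For $k\in[K/2,K]$, the noise before $K/4$ contributes $o_P(\omega)$ to $X'(k)$. Its coefficients in $X''(k)$ are $O(K^{\alpha-1})$, so it contributes uniformly $O_P((K^{2\alpha-1}\ell)^{1/2})=o_P(\omega)$ there. We may thus delete this noise and, by symmetry, take all remaining weights equal to $1$.

Now $F=\max_{K/2\le k\le K}X(k)$ is a convex, $C\sqrt{v(K)}$-Lipschitz function of independent variables in $[-1,1]$. Talagrand's concentration inequality for convex functions (see [19]) gives
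$$P\big(|F-\operatorname{median}F|\ge\eta\omega\big)\le4\exp(-c\eta^2\ell^{2\alpha}).$$
It therefore suffices to prove that
$$P(F\ge a\omega)\ge\exp(-o(\ell^{2\alpha}))\qquad\text{for each }0<a<\gamma_S.\tag{3.11}$$
Let $X_h(k)$ be the part of $X(k)$ with $t\ge k-h$.

*Case $\alpha<1/2$.* Take $h=\lceil\ell^2\rceil$. By (3.9) and Lemma 3.5(b), $\ell^{-1}\log E\exp(\mu\ell X_h(k)/\omega)$ tends to $|S|J|\mu|^{1/(1-\alpha)}$, uniformly in $k\in[K/2,K]$. This limit is finite and differentiable in $\mu$. The Gärtner-Ellis theorem [20] and (3.10) give $P(X_h(k)>a\omega)\ge K^{-1+c}$.

The multiples of $h$ in $[K/2,K]$ provide $K^{1-o(1)}$ independent trials, so one succeeds with probability tending to $1$. Given that $k$ is the last success, $X(k)-X_h(k)$ is still symmetric. Thus $P(F\ge a\omega)\ge1/2-o(1)$.

*Case $\alpha=1/2$.* We use a truncated second moment, following the method of Bramson [21]. Let $\mu=(|S|J)^{-1/2}$, so that $\gamma_S=2/\mu$. By Lemma 3.5(b), uniformly in $k\in[K/2,K]$ and $1\le h\le K$,
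$$\log Ee^{\mu X_h(k)}=\log h+o(\ell).$$

Let $U_k=e^{\mu X(k)}/Ee^{\mu X(k)}$. Under the measure with density $U_k$, the noise variables remain independent and bounded. Since $u\Lambda'(u)\sim2\Lambda(u)$ at $0$, the variable $\mu X_h(k)$ has mean $2\log h+o(\ell)$ under this measure.

For $\eta>0$, let $E_k$ be the event that $\mu X(k)\ge(2-\eta)\ell$ and
$$\mu\big(X(k)-X_h(k)\big)\le2\log(K/h)+\eta\ell\qquad\text{for all }h=1,2,4,\dots\le K.$$
By Hoeffding's inequality, $E[U_k\mathbf 1_{E_k}]\to1$ uniformly. Hence $W=\sum_{K/2\le k\le K}U_k\mathbf 1_{E_k}$ satisfies $EW\sim K/2$.

Let $h\le k-k'<2h$, with $h$ a power of two. Then $X_h(k)$ is independent of $U_{k'}$, so
$$E[U_{k'}U_k\mathbf 1_{E_k}]\le(K/h)^2K^\eta\,\frac{Ee^{\mu X_h(k)}}{Ee^{\mu X(k)}}=\frac{K^{1+\eta+o(1)}}h.$$
The condition with $h=1$ also gives $U_k\le K^{1+\eta+o(1)}$ on $E_k$, which bounds the diagonal terms. Summing yields $EW^2\le K^{2+\eta+o(1)}$, so $P(W>0)\ge K^{-\eta-o(1)}$. For all sufficiently small $\eta$, the event $W>0$ implies $F\ge a\ell$. This proves (3.11). □

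**Proof of Theorem 3.9:**

*Step 1: the costs increase.* Regularity gives $\lambda_1>0$. Suppose that $A,B$ uniquely attain the least cost $\lambda>0$, with $z_A<z_B$ and sizes $a,b$. By subadditivity of $u^{1-\alpha}$, no block lies between them. If a block $S$ of size $m$ lies to their right, then
$$z_S-z_{A\cup B}-\epsilon=(z_S-z_B-\epsilon)+\frac a{a+b}(z_B-z_A)>\lambda\Big[\frac{b+m}{(b+m)^\alpha}+\frac a{(a+b)^\alpha}\Big]\ge\lambda(a+b+m)^{1-\alpha}.$$
Blocks on the left are treated symmetrically. So all costs at the next step exceed $\lambda$.

*Step 2: reduction to one outcome.* Define
$$X_S(k)=\sum_{t<k}R_1(k,t)\sum_{i\in S}\min\{1,D_i(t)/|S|\}\,\xi_i(t).$$
For fixed $\lambda>0$, $K=K_\delta(\lambda)$ and disjoint nonempty $A,B$, the following hold with errors tending to zero in probability:

1. $\hat x(K)\le C_\lambda+o(1)$.
2. $\delta\max_{k\le K}|X_A(k)-X_B(k)|\le\lambda(|A|+|B|)^{1-\alpha}+o(1)$.
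3. If $A$ and $B$ are clusters throughout $[K/4,K]$, then $\delta\max_{K/2\le k\le K}(X_A-X_B)(k)\ge\lambda(|A|+|B|)^{1-\alpha}-o(1)$.
4. $\delta X_A(K)=o(1)$.

Facts 1 and 2 follow from Lemmas 3.8(a) and 3.10(a). For fact 3, apply Lemma 3.10(b) after replacing the weights from time $K/4$ on by $1$ on $A$ and $-1$ on $B$. This changes nothing on the event in question. Fact 4 holds because $\delta^2v(K)\to0$.

Every sequence $\delta\to0$ has a subsequence along which these facts hold almost surely, for all $\lambda$ in a given countable dense set. It suffices to prove the theorem along such a subsequence. We fix an outcome for which the facts hold and argue deterministically.

*Step 3: the position of a settled cluster.* Identify a partition with its union of complete graphs. Call a sequence of times $k=k_\delta$ *$l$-settled* if:

- $k\le K_\delta(\lambda)$ for some fixed $\lambda$;
- no edge joins different blocks of $\mathcal P_l$ during $[T_0,k)$;
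- for each fixed $h$, eventually $k\ge h$ and $G=\mathcal P_l$ on $[k-h,k)$.

We claim that, for such times,
$$x_i(k)=z_S+\delta X_S(k)+o(1),\qquad i\in S\in\mathcal P_l.\tag{3.12}$$

By fact 1, we can take a subsequential limit $\bar x(j)$ of $x(k+j)$ for all $j\le0$. It is bounded and obeys the noise-free recursion with infinite past and graph $\mathcal P_l$. By (2.5), its differences within $S$ satisfy $\sup|e|\le(1-\alpha)\sup|e|$, so they vanish. The common value satisfies
$$\bar y(j+1)=\Big(1-\frac{1-\alpha}{|S|}\Big)\bar y(j)+\sum_{s\ge1}\frac{b_s}{|S|}\,\bar y(j-s).$$
Extend $\bar y$ to $\mathbb Z$ by this recursion. By the Choquet-Deny theorem (see [15, Ch. XI]), a bounded sequence invariant under convolution with an aperiodic probability distribution is constant. Therefore $x_i(k)-y_S(k)\to0$, and $\Delta x_i(k-j)\to0$ for each fixed $j\ge1$.

Now apply (3.4) with $m=1$:
$$y_S(k)-\delta X_S(k)=y_S(0)+\sum_{t<k}R_1(k,t)g(t),$$
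where $g=\Delta y_S+My_S-\delta\sum_{i\in S}\min\{1,D_i/|S|\}\xi_i$. For $T_0\le t<k$, no edge leaves $S$. Summing (2.3) over $S$ gives
$$g(t)=-\frac1{|S|}\sum_{i\in S}(D_i(t)-1)\,\Delta x_i(t).$$

Fix $h>T_0$ and split the sum over $t$ into three parts.

- The terms with $t\ge k-h$ tend to $0$.
- The range $h\le t<k-h$ consists of at most $N+1$ intervals on which $D$ is constant. Summation by parts, fact 1 and Lemma 3.5(b,d) bound its contribution by $C_\lambda h^{\alpha-1}+o(1)$.
- By Lemma 3.8(b), the terms with $t<h$ tend to $\sum_{t<h}\rho_tg^0(t)$, where $g^0$ is the corresponding sequence for $x^0$.

The same decomposition for $x^0$ gives $z_S=y_S(0)+\sum_{t<h}\rho_tg^0(t)+O(h^{\alpha-1})$. Letting $h\to\infty$ proves (3.12).

*Step 4: the time of the next contact.* We construct times $\tau_l$ with three properties:

- $\gamma\delta\,\omega(\tau_l)\to\lambda_l$;
- eventually no edge joins different blocks of $\mathcal P_l$ during $[T_0,\tau_l+2]$;
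- for each fixed $h$, eventually $G=\mathcal P_l$ on $[\tau_l+2,\tau_l+h]$.

Lemma 3.8(b) allows $\tau_0=T_0$. Given $\tau_l$ with $l<p-1$, let $\tau=\tau_{l+1}$ be the first time from $\tau_l+2$ on at which $G\ne\mathcal P_l$. Let $A,B$ be the pair of least cost in $\mathcal P_l$, with $z_A<z_B$.

Take $\lambda$ slightly above $\lambda_{l+1}$, and let $K=K_\delta(\lambda)$. Since $\omega(K/4)\sim\omega(K)$, eventually $\tau_l+2\le K/4$. Suppose that $\tau>K$ along a subsequence. Facts 2 and 3, together with (3.12), then give a settled time $k\in[K/2,K]$ with
$$y_B(k)-y_A(k)\to z_B-z_A-\lambda(|A|+|B|)^{1-\alpha}\in(0,\epsilon).$$
So $A$ and $B$ are adjacent at time $k$, a contradiction. Hence eventually $\tau\le K$, and $\tau$ is itself $l$-settled.

Apply (3.12) and fact 2 at time $\tau$. Each block has diameter $o(1)$. Since there are no ties, every pair other than $A,B$ is separated by more than $\epsilon$, with a fixed margin. So the new edge joins $A$ and $B$. By fact 2 this is impossible if $\tau\le K_\delta(\lambda')$ with $\lambda'<\lambda_{l+1}$. Letting $\lambda$ and $\lambda'$ tend to $\lambda_{l+1}$, we obtain
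$$\gamma\delta\,\omega(\tau)\to\lambda_{l+1},\qquad y_B(\tau)-y_A(\tau)\to\epsilon.$$

*Step 5: contact leads to a merger.* Pass to any subsequence along which $x(\tau+j)$ and $G(\tau+j)$ converge for every $j\in\mathbb Z$. By Step 3, the limit is constant in time for $j\le0$. It obeys the noise-free recursion with infinite past. Its graphs contain all pairs at distance less than $\epsilon$ and no pair at distance greater than $\epsilon$.

Let $\mathcal I$ be the closed interval of length $\epsilon$ between the limiting positions of $A$ and $B$. By induction on $j$, the agents of $A\cup B$ remain in $\mathcal I$, while all other blocks remain fixed and isolated.

An endpoint of the new edge lies in the interior of $\mathcal I$ at $j=1$, so it is then adjacent to all of $A\cup B$. Hence every agent of $A\cup B$ lies in the interior at $j=2$. It stays there, because its own current opinion always has positive weight. The limiting graph is therefore $\mathcal P_{l+1}$ for all $j\ge2$. This completes the induction.

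When $l=p-1$, fact 1 and Lemma 3.8(c) give $\tau_{p-1}\le T\le\tau_{p-1}+2$. This proves the limit for $T$. Finally, if $\lambda_l<\lambda<\lambda_{l+1}$, then $K_\delta(\lambda)$ is $l$-settled. The limit for the opinions follows from (3.12) and fact 4. □

**Remark 3.11.** Without memory, the variance of the mean of a cluster $S$ is proportional to $1/|S|$, so large clusters move least. In (2.4), the memory term dominates at long times, and the asymptotics of $r_j$ do not depend on $|S|$. Large clusters then make the largest excursions, which explains the denominator in (3.8).

## 4 Example

We illustrate the results by an exact calculation. Take $\epsilon=0.1$ and fair $\pm1$ noise. Place one agent $A$ at $0$, one agent $B$ at $0.3$, and a group $S$ of eight agents at $0.7$. Without noise this state is constant, so it is regular with $p=3$.

For $\alpha=1/2$, the costs are
$$\operatorname{cost}(A,B)=\frac{0.2}{\sqrt2},\qquad\operatorname{cost}(B,S)=0.1,\qquad\operatorname{cost}(A,S)=0.2.$$
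With probability tending to one, $B$ first joins $S$, although $A$ is closer to it. The new cluster settles near $59/90$. Then $\lambda_2=5/(9\sqrt{10})$, and
$$\delta\log T\to\frac{\sqrt{5\pi}}{18}\approx0.22$$
in probability. At time $K_\delta(\lambda)$ with $\lambda>\lambda_2$, all opinions are close to $0.59$ with high probability.

For the same state, $T$ has order $\delta^{-4}$ when $\alpha=3/4$, and $\log T$ has order $\delta^{-3}$ when $\alpha=1/3$.

## 5 Conclusion

In the fractional-order HK model with small bounded noise, memory keeps clusters from escaping one another. Quasi-consensus is almost sure from every state exactly when $d(2\alpha-1)\le2$. On the line, the same restoring effect delays contact. For regular fragmenting states, the consensus time is polynomial in $1/\delta$ when $\alpha>1/2$. When $\alpha\le1/2$ and there are no ties, it is exponential in a power of $1/\delta$, and the noise carries out a deterministic hierarchical clustering.

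Three questions remain open. Our admissible amplitude $\delta_0$ depends on $n$ and is not optimized, whereas the sharp amplitude is known on the line without memory [4]. Ties in (3.8) may allow three clusters to meet at once, which our argument does not cover. The consensus time in dimensions $d\ge2$ is also undetermined.
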